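# Sign-Perturbed Sums with Multiscale Instruments: Worst-Case Accuracy of Closed-Loop ARX Identification for Every Deterministic Dither Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an identifiable multivariable ARX system of known orders can be learned under an unknown causal controller. A random binary dither with arbitrary deterministic amplitudes is added to the input. The noise is any process independent of the dither, and all signals are bounded in mean square. A finite recursion turns the amplitudes, the signal bound and the controllability indices into a number $J_n$. Once $J_n$ exceeds a threshold, a Sign-Perturbed Sums (SPS) method with new instruments gives regions of exact confidence and diameter $O(\sigma/\sqrt{J_n})$, where $\sigma$ is the noise level. No valid region does better for all controllers, provided that the signal bound exceeds the noise and dither levels by a constant factor. The constants depend on the system and the probability levels. If the signal bound and the indices are unknown, the method loses at most the square root of a logarithm. For dither variance $t^{-\gamma}$, the optimal exponent obeys a generalized Fibonacci recursion.

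## I. Introduction

Many systems can be observed only while a controller is running. The usual way to make such data informative is to add a small probing signal, or dither, to the input. Since probing degrades performance, its amplitude is often made to decay. The user then needs a guaranteed confidence region, and needs to know how small a given dither can make it.

The SPS method [2] builds regions with exact finite-sample confidence. Its least squares version for ARX systems [3] regenerates the outputs and is demanding to compute. Volpe, Csáji, Carè, Weyer and Campi [1] used instrumental variables instead. This keeps the sums affine in the parameter and requires no model of the controller. Their construction was extended to state-space systems in [4].

The consistency theorems of [1], [4] *assume* that the instrument–regressor correlation converges to an invertible matrix. The recent finite-sample bounds of [5] likewise take the instrument strength as given. In closed loop, however, that strength is decided by the unknown controller.

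For least squares with martingale difference noise, the theory of diminishing excitation [6]–[8] gives sufficient conditions and upper bounds on the error. Finite-sample upper bounds under nonlinear policies are in [9]. In [10], the largest controllability index is shown to govern how sample complexity grows with the dimension. None of these works determines the best accuracy that a given dither guarantees against all controllers.

In this paper we determine it, up to constants that depend on the system and the probability levels. The setting is a deterministic amplitude schedule, noise independent of the dither, and signals bounded in mean square. With one input, the answer beyond a burn-in depends only on the dither energy. With several inputs, a controller can use one input to cancel the dither of another, and it can do so more effectively as the dither weakens. The main step is a sharp inequality that limits how much can be cancelled at several gain levels at once.

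Randomizing the input to obtain confidence under arbitrary noise is an idea of [11], [12]. Using more instruments than parameters is classical [13]. The contributions here are the choice of instruments, the multiscale inequality, and the matching size bounds.

Section II gives the setting and Section III the method. Section IV states the theorems, and Section V gives an outer ellipsoid. Section VI evaluates the optimal rate for common schedules. The theorems are proved in the appendices.

## II. Problem setting

### A. Data generation

Consider
$$Y_t=\theta^{*\top}\varphi_t+N_t,\qquad \varphi_t=[Y_{t-1}^\top,\dots,Y_{t-n_a}^\top,U_{t-1}^\top,\dots,U_{t-n_b}^\top]^\top\in\mathbb R^d,$$
where $Y_t\in\mathbb R^{n_y}$, $U_t\in\mathbb R^{n_u}$, and the orders $n_a\ge0$, $n_b\ge1$ are known. The input is
$$U_t=W_t+R_t,\qquad R_t=a_t\xi_t .$$
Here $W_t$ is the controller's command. The amplitudes $a_t\ge0$ are deterministic, and the entries of the vectors $\xi_t$ are i.i.d. random signs.

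We observe $(\varphi_t,Y_t)$ for $1\le t\le n$, and the dither. The *dither energy* $E_n=\sum_{t=1}^{n-1}a_t^2$ is assumed positive.

The regressor obeys
$$\varphi_{t+1}=F\varphi_t+GU_t+HN_t .$$
Here $G$ and $H$ insert a vector in the first input slot and the first output slot, respectively ($H=0$ if $n_a=0$). The matrix $F$ is a block shift plus $H\theta^{*\top}$. Unless marked otherwise, $\|\cdot\|$ is the Euclidean or Frobenius norm.

### B. Examples

Finite impulse response (FIR) systems have $n_a=0$. State-space systems with measured state have $n_a=n_b=1$. Since the noise may be coloured, the plant parts of ARMAX, output-error and Box–Jenkins systems also take this form. The plant may be unstable.

### C. Basic assumptions

**A1.** The sequence $\{\xi_t\}$ is independent of a $\sigma$-algebra $\mathcal F_0$ for which $\varphi_1$ and the whole noise sequence are measurable. Each $W_t$ is measurable with respect to $\mathcal F_0\vee\sigma(\xi_1,\dots,\xi_{t-1})$.

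**A2.** The pair $(F,G)$ is controllable.

**A3.** For some $0<\sigma\le M$ and all times considered,
$$\mathbb E\|N_t\|^2\le\sigma^2,\qquad \mathbb E\|\varphi_t\|^2\le M^2,\qquad \mathbb E\|U_t\|^2\le M^2 .$$

Under A1 the noise may be biased, dependent and nonstationary. The controller may be nonlinear, adaptive or randomized, and it may use its own past inputs.

A2 is an identifiability condition. If $v\ne0$ annihilates the reachable space, adding $v$ to a column of $\theta^*$ leaves the transfer function unchanged. Note also that A1 and A3 imply $a_t\le M$.

Let $\nu=\nu_1\ge\dots\ge\nu_{n_u}\ge1$ be the controllability indices of $(F,G)$. They sum to $d$, and for FIR systems they all equal $n_b$. Define
$$\mu_k=\#\{j:\nu_j>k\},\qquad \kappa_\nu=0,\qquad \kappa_k=\min\{\kappa_{k+1}+1,\ \mu_k\}\quad(0\le k<\nu),$$
and put $\kappa=\kappa_0$. For $k<\nu$ we have $\kappa_k-\kappa_{k+1}\in\{0,1\}$ and $1\le\kappa_k\le\nu-k$.

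## III. Sign-Perturbed Sums with multiscale instruments

### A. Intuitive idea

Take an FIR system with two inputs and two lags, and the control law
$$U_{t,1}=R_{t,1}-gR_{t-1,2},\qquad U_{t,2}=R_{t,2}.$$
Then $U_{t-1,1}/g+U_{t-2,2}=R_{t-1,1}/g$. For large $g$, one direction of the parameter space is barely excited.

The controller can afford this response only when $ga_t$ is at most of order $M$. The information in that direction is therefore about
$$\sum_{t:\,a_t>M/g}a_t^2+E_n/g^2 .$$
The first term comes from the strong samples, and pooling them with many weak ones would bury it in noise. We therefore correlate the residuals with the dither over several *windows*
$$\mathcal T_a=\{1\le t<n:a_t\ge a\},\qquad a>0 .$$
Only nonempty windows are used. The energy of a window is $E(\mathcal T)=\sum_{t\in\mathcal T}a_t^2$.

A controller can also postpone the visible response beyond any fixed lag $l_0$, as the identity
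$$(\epsilon-z)\sum_{l=0}^{l_0-1}(z/\epsilon)^l=\epsilon-\epsilon^{1-l_0}z^{l_0}$$
shows. The postponed response grows geometrically, however. We therefore use all lags, with geometric weights.

### B. Formal construction of the confidence region

**Table I. SPS-Initialization**

1. Choose integers $m>q>0$ with $p=1-q/m$, and a deterministic family of $L$ windows.
2. Put $R_{0,t}=R_t$. For $1\le i<m$, obtain $R_{i,t}$ by multiplying each entry of $R_t$ by a new independent random sign.
3. Let $\psi_{i,t}$ stack the vectors
$$E(\mathcal T)^{-1/2}\,2^{-l}\,R_{i,t-l}\,\mathbb 1\{t-l\in\mathcal T\}$$
over the chosen windows $\mathcal T$ and the lags $1\le l<n$.
4. Draw an independent uniform permutation $\pi$ of $\{0,\dots,m-1\}$.

**Table II. SPS-Indicator$(\theta)$**

1. Compute $\varepsilon_t(\theta)=Y_t-\theta^\top\varphi_t$.
2. Compute $S_i(\theta)=\sum_{t=1}^n\psi_{i,t}\,\varepsilon_t(\theta)^\top$ for $0\le i<m$.
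3. Sort the numbers $\|S_i(\theta)\|$ increasingly, breaking ties by $\pi$.
4. Return 1 if $\|S_0(\theta)\|$ has rank at most $m-q$, and 0 otherwise.

The region $\widehat\Theta_n$ consists of the parameters for which 1 is returned. We write
$$V_n=\sum_{t=1}^n\psi_{0,t}\varphi_t^\top,\qquad Q_i=\sum_{t=1}^n\psi_{i,t}\varphi_t^\top\quad(i\ge1).$$

The default family is the *dyadic* one. It starts with the smallest window and repeatedly adds the smallest window whose energy is at least twice that of the previous one. Every window then contains a chosen window with at least half its energy, and
$$L\le1+\log_2\big(E_n/\max_{t<n}a_t^2\big)\le1+\log_2 n .$$

## IV. Theoretical results

### A. Exact confidence

**Theorem 1.** *Under A1, $\mathbb P(\theta^*\in\widehat\Theta_n)=p$ for every family of windows.*

This follows from the standard randomization argument, recalled in Appendix A.

### B. Size of the region

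For $0<e\le E_n$, let $a(e)$ be the largest $a$ with $E(\mathcal T_a)\ge e$. Given $J>0$, compute for $k=\nu-1,\nu-2,\dots,0$
$$e_k=J\prod_{l=k+1}^{k+\kappa_k-1}g_l^2,\qquad g_k=\frac{M}{a(e_k)} .\tag{1}$$
Empty products equal 1. Call $J$ *feasible* if $e_k\le E_n$ at every step.

**Definition 1.** The *guaranteed information* $J_n$ is the largest feasible $J$.

The largest value exists because small values are feasible and every quantity in (1) is nondecreasing and left-continuous in $J$. By downward induction, $e_k\ge e_{k+1}$ and $g_k\ge g_{k+1}\ge1$ as far as the recursion runs.

Take $J=J_n$ in (1). A family of windows is *adequate* if for every $k$ it contains a window $\mathcal T\subseteq\mathcal T_{a(e_k)}$ with $E(\mathcal T)\ge e_k/2$. Two families are adequate:

- The dyadic family, which needs no knowledge of the system.
- The *tuned* family $\{\mathcal T_{a(e_k)}\}$, which needs $M$ and the indices, and has $L\le\nu$.

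**Theorem 2.** *Assume A1–A3 and use an adequate family of $L$ windows. There is a constant $C$, depending only on $\theta^*$ and the model dimensions, with the following property. Let $\delta\in(0,1)$ and*
$$B=\frac{C\,L}{(1-p)\,\delta^{\kappa}} .$$
*If $J_n\ge BM^2$, then with probability at least $1-\delta$,*
$$\|\theta-\theta^*\|\le\sigma\sqrt{B/J_n}$$
*for every $\theta$ in $\widehat\Theta_n$, and also for every $\theta$ in the outer ellipsoid of Section V.*

No condition on instrument strength or mixing is imposed. The proof is in Appendices B and C.

### C. Optimality

**Theorem 3.** *Let $\theta^*$ satisfy A2. There are constants $c,C_0>0$, depending only on $\theta^*$ and the model dimensions, with the following property. Fix $n$, a schedule, $\delta\in(0,1)$, $\sigma>0$, and*
$$M\ge C_0\max\{\sigma,a_1,\dots,a_n\}.$$
*Then there are two experiments satisfying A1–A3, with Gaussian noises and the same linear time-varying controller. The first has parameter $\theta^*$ and i.i.d. noise. Every confidence region with coverage at least $p$ in both experiments has, in the first, diameter at least*
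$$c\,\min\{1,\ \delta\sigma/\sqrt{J_n}\}$$
*with probability at least $2p-1-\delta$. If $n_a=0$, both experiments have the same i.i.d. noise law.*

The proof is in Appendix D.

Fix $p>1/2$ and a small $\delta$. Wherever both theorems apply, the optimal worst-case diameter has order $\sigma/\sqrt{J_n}$, uniformly in $n$, $M$, $\sigma$ and the schedule. The tuned family attains this order, and the dyadic family attains it up to $\sqrt L$.

Knowing the controller does not improve the worst case. For FIR systems, neither does knowing that the noise is white and Gaussian.

### D. Strong consistency

Suppose that $E_n\to\infty$, and let $n_j$ be the first $n$ with $E_n\ge2^j$, $j\ge1$. At time $n_j$, build the region with dyadic windows and with $m$ replaced by $mj(j+1)$. Let $\widetilde\Theta_n$ be the intersection of the regions built up to time $n$.

**Theorem 4.** *Assume A1–A3 for all $t$. If $\sum_ta_t^2=\infty$, then*
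$$\mathbb P(\theta^*\in\widetilde\Theta_n\text{ for all }n)\ge p,$$
*and almost surely every ball centred at $\theta^*$ eventually contains $\widetilde\Theta_n$.*

*Conversely, let $\sum_ta_t^2<\infty$ and $M\ge C_0\max\{\sigma,\sup_t a_t\}$. Then there are two experiments satisfying A1–A3, one of them with parameter $\theta^*$, such that no estimator is consistent in both.*

The proof is in Appendix E.

## V. Ellipsoidal approximation algorithm

In [1], an outer ellipsoid is found by semidefinite programming. For Theorem 2, a closed-form relaxation is enough. If $V_n$ lacks full column rank, the algorithm returns the whole space.

**Table III. SPS-Outer-Approximation**

1. Compute $\hat\theta_n=(V_n^\top V_n)^{-1}V_n^\top\sum_t\psi_{0,t}Y_t^\top$.
2. For $i\ge1$, let $\tau_i$ be the spectral norm of $Q_i(V_n^\top V_n)^{-1/2}$.
3. Put $r_i=\|S_i(\hat\theta_n)\|/(1-\tau_i)$ if $\tau_i<1$, and $r_i=\infty$ otherwise.
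4. Let $r$ be the $q$th largest $r_i$, and return $\{\theta:\|V_n(\theta-\hat\theta_n)\|\le r\}$.

To check the inclusion, take $\theta\in\widehat\Theta_n$. At least $q$ indices $i\ge1$ satisfy $\|S_0(\theta)\|\le\|S_i(\theta)\|$. Since $V_n^\top S_0(\hat\theta_n)=0$, each of them gives
$$\|V_n(\theta-\hat\theta_n)\|\le\|S_0(\theta)\|\le\|S_i(\hat\theta_n)\|+\tau_i\|V_n(\theta-\hat\theta_n)\| .$$
Hence $\|V_n(\theta-\hat\theta_n)\|\le r$, and the ellipsoid has confidence at least $p$.

## VI. Worked examples

### A. One input

Here $\kappa_k=1$ for all $k<\nu$, so $J_n=E_n$ for every schedule. The signal bound $M$ affects only the burn-in of Theorem 2.

### B. Constant amplitude and bursts

If $a_t\in\{0,a\}$ for all $t$, there is a single window, and (1) gives
$$J_n=E_n\,(a/M)^{2(\kappa-1)} .$$
For FIR systems, $\kappa=\min\{n_u,n_b\}$. When $\kappa>1$, a given energy thus guarantees more information if it is spent in a few strong samples.

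### C. Diminishing excitation

**Corollary 1.** *Fix the indices and $0<a\le M$, and let $a_t^2=a^2t^{-\gamma}$. For $0\le\gamma<1$, define*
$$x_k=1+\frac{\gamma}{1-\gamma}\sum_{l=k+1}^{k+\kappa_k-1}x_l,\qquad k=\nu-1,\dots,0 .$$
*Then $J_n\asymp n^{(1-\gamma)/x_0}$ as $n\to\infty$.*

*For $\gamma=1$, $J_n$ has the order of the $(k_0+1)$-fold iterated logarithm of $n$, where $k_0$ is the least $k$ with $\kappa_k=1$.*

*Proof.* The amplitudes are nonincreasing, so $a(e)$ does not depend on $n$ as long as $e\le E_n$. We may therefore run (1) on the infinite schedule, and $J$ is feasible exactly when $e_0(J)\le E_n$.

For $\gamma<1$ we have $E_n\asymp n^{1-\gamma}$ and $(M/a(e))^2\asymp e^{\gamma/(1-\gamma)}$. Induction gives $e_k(J)\asymp J^{x_k}$, which proves the first claim.

For $\gamma=1$ we have $E_n\asymp\log n$ and $\log(M/a(e))\asymp e$ for large $e$. Thus $e_{k_0}=J$, and $\log e_k\asymp e_{k+1}$ for $k<k_0$. The second claim follows from $e_0(J_n)\le E_n<e_0(2J_n)$. $\square$

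Dither variance of order $t^{-1/2}$ is a standard choice in adaptive control [15]. For an FIR system with $\nu$ lags it gives the following worst-case diameters, when $M$ is as large as Theorem 3 requires. The Fibonacci numbers start with $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.

| Inputs | $x_0$ | Optimal diameter for $\nu=5$ |
|---|---|---|
| $1$ | $1$ | $n^{-1/4}$ |
| $2$ | $\nu$ | $n^{-1/20}$ |
| $3$ | $\mathrm{Fib}_{\nu+2}-1$ | $n^{-1/48}$ |
| at least $\nu$ | $2^{\nu-1}$ | $n^{-1/64}$ |

## VII. Concluding remarks

Instruments were introduced into SPS in [1] to simplify the algorithm, and their cost in accuracy was left open. Within the ranges of Theorems 2 and 3, suitable instruments cost only a constant factor in the worst case over controllers. Their strength need not be assumed, because recursion (1) guarantees it.

The constants have not been optimized, and they grow with the dimensions. The burn-in $J_n\ge BM^2$ is not claimed to be necessary when $\sigma\ll M$. For $n_a>0$, the second experiment of Theorem 3 may have coloured noise, so knowing that the noise is white may allow better rates for some plants.

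## Appendix A. Proof of Theorem 1: Exact confidence

The sequences $\{R_{i,t}\}_t$, $0\le i<m$, are i.i.d. and independent of $\mathcal F_0$. Hence the sums $S_i(\theta^*)=\sum_t\psi_{i,t}N_t^\top$ are i.i.d. given $\mathcal F_0$. The pairs $(\|S_i(\theta^*)\|,\pi(i))$ are then exchangeable and distinct. So the rank of index 0 is uniform on $\{1,\dots,m\}$. $\square$

## Appendix B. Cancellation at several gain levels

For a vector or matrix polynomial, $\|\cdot\|$ is the Euclidean norm of all its coefficients. It equals the $L^2$ norm on the unit circle. Let $\mathcal P$ be the space of real row polynomials $f=(f_1,\dots,f_{n_u})$ with $\deg f_j<\nu_j$.

In this appendix, $g_0\ge\dots\ge g_{\nu-1}\ge1$ are arbitrary numbers, $g_k=1$ for $k\ge\nu$, and
$$w_k=(g_{k+1}\cdots g_{k+\kappa_k-1})^{-1}.$$
The positive constants $c,C$ depend only on $d$ and may change between occurrences.

**Lemma 1.** *Let $K^{(0)},\dots,K^{(\nu-1)}$ be $n_u\times n_u$ matrix polynomials of any degree, with $K^{(k)}(0)=I$ and $\|K^{(k)}\|\le g_k$. Then every $f\in\mathcal P$ satisfies*
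$$\max_{0\le k<\nu}\ \frac{\|fK^{(k)}\|}{w_k}\ \ge\ c\,\|f\| .$$

*Proof.* Assume $f\neq0$.

*Step 1: normalization.* The nonzero entries of $f$ have fewer than $d$ zeros in total. Choose $\varrho\in[1/2,1]$ at distance at least $1/(4d)$ from their moduli. On $|z|=\varrho$, each zero $z_0$ satisfies $|z-z_0|\ge c(1+|z_0|)$. Hence $|f_j(z)|\ge c\|f_j\|$ on that circle.

Replacing $z$ by $\varrho z$ changes $\|f\|$ by a bounded factor and does not increase $\|K^{(k)}\|$ or $\|fK^{(k)}\|$. We may thus assume
$$\|f\|=1,\qquad |f_j(z)|\ge c\|f_j\|\quad\text{for }|z|=1\text{ and all }j.\tag{2}$$
Let $\epsilon$ be the maximum in the lemma. We show that it cannot be smaller than a constant, and we may assume $\epsilon\le1$.

*Step 2: two quadratic forms.* Factor an entry of largest norm as $f_{j_0}=bh$. Here $b$ is the Blaschke product of its zeros in the unit disc, of degree $\bar k\le\nu-1$. The factor $h$ has no zeros in the closed disc, so $|h(0)|\ge c$ by (2) and the minimum principle.

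In the Hardy space $H^2$, put $\mathcal K'=H^2\ominus bH^2$. Then
$$\mathcal K:=H^2\ominus zbH^2=\mathcal K'\oplus\mathbb Cb=\mathbb C1\oplus z\mathcal K'$$
has dimension $\bar k+1$. On $\mathcal K$ define
$$\beta(\lambda)=(\langle\lambda,f_j\rangle)_{j},\qquad A_1(\lambda)=\sum_j\sum_{l\ge1}|\langle\lambda,z^lf_j\rangle|^2,\qquad A(\lambda)=A_1(\lambda)+\|\beta(\lambda)\|^2 .$$
This is a displacement structure in the sense of [16]. Since the $f_j$ are bounded on the circle, $A(\lambda)\le C_1^2\|\lambda\|^2$ for a constant $C_1\ge1$.

For $\lambda'\in\mathcal K'$ and $y\in\mathbb C$ we have $A_1(y+z\lambda')=A(\lambda')$. So $A_1$ has eigenvalues
$$0=s_0^2\le s_1^2\le\dots\le s_{\bar k}^2,$$
where $s_1^2,\dots,s_{\bar k}^2$ are the eigenvalues of $A$ restricted to $\mathcal K'$. Let $\lambda_0,\dots,\lambda_{\bar k}$ be corresponding orthonormal eigenvectors of $A_1$. Put $\beta_l=\beta(\lambda_l)$ and $s_{\bar k+1}=C_1$.

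Now write $\lambda=\lambda'+yb$ with $\lambda'\in\mathcal K'$. Since $f_{j_0}-h(0)b\in zbH^2$, we have $|y|\,|h(0)|=|\langle\lambda,f_{j_0}\rangle|$. Hence
$$|y|\le C\sqrt{A(\lambda)},\qquad \sqrt{A(\lambda')}\le\sqrt{A(\lambda)}+C_1|y|\le C\sqrt{A(\lambda)} .$$
Thus $A(\lambda)\ge c\,(A(\lambda')+C_1^2|y|^2)$. The eigenvalues $\omega_0\le\dots\le\omega_{\bar k}$ of $A$ therefore satisfy
$$\omega_k\ge c\,s_{k+1}^2 .\tag{3}$$

For $\zeta>0$, define the $n_u\times n_u$ matrix
$$\Gamma(\zeta)=I+\sum_{l=0}^{\bar k}\frac{\beta_l\beta_l^*}{s_l^2+\zeta}.$$
The matrix determinant lemma, (3) and telescoping give
$$\det\Gamma(\zeta)=\prod_{l=0}^{\bar k}\frac{\omega_l+\zeta}{s_l^2+\zeta}\ \ge\ \frac c\zeta .\tag{4}$$

*Step 3: entries of low degree are small.* We claim that
$$\|f_j\|\le Cs_k\qquad\text{whenever }\nu_j\le k\le\bar k .\tag{5}$$
The span of $\lambda_0,\dots,\lambda_k$ contains a unit vector $\lambda$ whose first $k$ Taylor coefficients vanish. As $\deg(zf_j)\le k$, the function $\overline{zf_j}\,\lambda$ on the circle has no negative Fourier coefficients. Parseval's identity and (2) give
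$$s_k^2\ge A_1(\lambda)\ge\|\overline{zf_j}\,\lambda\|^2\ge c\|f_j\|^2 ,$$
which proves (5).

*Step 4: downward induction.* Write $f=fK^{(k)}-f(K^{(k)}-I)$, and note that $K^{(k)}-I$ has no constant term. The Cauchy–Schwarz inequality gives
$$\|\beta(\lambda)\|\le\epsilon w_k\|\lambda\|+g_k\sqrt{A_1(\lambda)}\qquad\text{for every }k<\nu.\tag{6}$$
We show that, if $\epsilon$ is below a sufficiently small constant, then
$$s_k\ge c\,w_k/g_k\qquad\text{for }k=\bar k,\dots,0.\tag{7}$$
Since $s_0=0$, this is a contradiction, and the lemma follows.

Suppose that (7) holds at the indices $k<l\le\bar k$. Applying (6) with index $l$ to $\lambda_l$ gives
$$\|\beta_l\|\le Cg_ls_l\qquad(k<l\le\bar k).\tag{8}$$
Put $\eta=\epsilon w_k+g_ks_k$. It suffices to prove $\eta\ge cw_k$, because (7) then follows for $\epsilon\le c/2$.

On the span of $\lambda_0,\dots,\lambda_k$, (6) gives $\|\beta(\lambda)\|\le\eta\|\lambda\|$, and hence $A(\lambda)\le2\eta^2\|\lambda\|^2$. By the min–max principle and (3),
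$$\eta\ge c\,s_{k+1}>0 .$$
If $k=\bar k$, this gives $\eta\ge c\ge cw_k$. If $k<\bar k$ and $\kappa_k=\kappa_{k+1}+1$, it gives $\eta\ge c\,w_{k+1}/g_{k+1}=cw_k$.

In the remaining case, $\kappa_k=\mu_k=:\mu$. Choose $\zeta=(\eta/g_{k+\mu})^2$, which is at least $s_k^2$.

For $j>\mu$ we have $\nu_j\le k$. So (5) gives
$$\Gamma(\zeta)_{jj}\le1+\|f_j\|^2/\zeta\le C .$$

Next consider the leading $\mu\times\mu$ block of $\Gamma(\zeta)$. Each term with $l\le k$ has norm at most $\eta^2/\zeta=g_{k+\mu}^2$. By (8), each term with $l>k$ has norm at most $Cg_l^2$. The block is therefore dominated by $Cg_{k+\mu}^2I$ plus rank-one terms of norms at most $Cg_l^2$, for $k<l<k+\mu$. Its determinant is at most
$$C\,g_{k+\mu}^{2\mu}\prod_{l=k+1}^{k+\mu-1}\Big(1+\frac{g_l^2}{g_{k+\mu}^2}\Big)\le C\,\frac{g_{k+\mu}^2}{w_k^2}.$$

Fischer's inequality bounds $\det\Gamma(\zeta)$ by this determinant times the remaining diagonal entries. Comparing with (4),
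$$c\,\frac{g_{k+\mu}^2}{\eta^2}\le C\,\frac{g_{k+\mu}^2}{w_k^2}.$$
Thus $\eta\ge cw_k$. The induction has at most $d$ steps, so all constants depend only on $d$. $\square$

The next lemma shows that all the levels $w_k$ can be attained by a single $f$. Level $w_k$ needs only a gain of order $g_{k+1}$.

**Lemma 2.** *There are $f\in\mathcal P$ with $1\le\|f\|\le C$ and real matrix polynomials $K^{(k)}$, $0\le k<\nu$, of degree less than $\nu$, such that*
$$K^{(k)}(0)=I,\qquad\|K^{(k)}\|\le Cg_{k+1},\qquad\|fK^{(k)}\|\le Cw_k .$$

*Proof.* Let $k_0$ be the least $k$ with $\kappa_k=1$. For $k\ge k_0$ we have $w_k=1$, and we take $K^{(k)}=I$.

Assign an input $j(k)$ to each $k\le k_0$, going downward from $j(k_0)=1$:

- If $\kappa_k=\kappa_{k+1}+1$, take the *new* input $j(k)=\kappa_k$.
- If $\kappa_k=\kappa_{k+1}$, *reuse* the input $j(k)=j(k+\kappa_k)$.

By induction, $j(k),\dots,j(k+\kappa_k-1)$ is a permutation of $1,\dots,\kappa_k$. In particular, $j(k)\ne j(k+1)$ for $k<k_0$. Also $j(k)\le\mu_k$, which means $k<\nu_{j(k)}$.

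For $k<k_0$, put $\rho_k=w_{k+1}/w_k$. This equals $g_{k+1}$ for a new input and $g_{k+1}/g_{k+\kappa_k}$ for a reused one, so $\rho_k\ge1$. With $\mathbf e_j$ denoting the coordinate vectors, define
$$P_k=\rho_kz\,\mathbf e_{j(k)}\mathbf e_{j(k+1)}^\top,\qquad f^{(0)}=w_0\mathbf e_{j(0)}^\top,\qquad f^{(k+1)}=f^{(k)}(I+P_k).$$
By induction, $\deg f^{(k)}\le k$, $\|f^{(k)}\|\le2^kw_k$, and the coefficient of $z^k$ in entry $j(k)$ is $w_k$. Forming $f^{(k)}$ changes only entry $j(k)$, which is allowed to have degree $k$. Hence $f=f^{(k_0)}$ belongs to $\mathcal P$, and $1\le\|f\|\le2^{\nu}$.

For $k<k_0$, set $K^{(k)}=K^{(k+1)}(I-P_k)$. Since $P_k^2=0$, we have $fK^{(k)}=f^{(k)}$.

It remains to bound $K^{(k)}$, which we do by downward induction. Forming $K^{(k)}$ subtracts $\rho_kz$ times column $j(k)$ of $K^{(k+1)}$ from column $j(k+1)$.

- For a new input, column $j(k)$ is still a coordinate vector.
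- For a reused input, that column was last changed when $K^{(k+\kappa_k-1)}$ was formed. Its norm is therefore at most $Cg_{k+\kappa_k}$.

In both cases the subtracted term has norm at most $Cg_{k+1}$. Thus $\|K^{(k)}\|\le\|K^{(k+1)}\|+Cg_{k+1}\le Cg_{k+1}$. $\square$

## Appendix C. Proof of Theorem 2: Size of the region

From now on, constants may depend on $\theta^*$ and the model dimensions.

We use Brunovský's theorem [14] in the following form. There are a matrix $\Lambda$ and an invertible matrix $\Omega$ such that, with $F_0=F-G\Lambda$, the vectors $F_0^lG\Omega\mathbf e_j$, $0\le l<\nu_j$, form a basis of $\mathbb R^d$, and $F_0^{\nu_j}G\Omega\mathbf e_j=0$.

Consequently $F_0$ is nilpotent, and
$$v\mapsto f_v(z)=v^\top(I-zF_0)^{-1}G\Omega$$
is a linear bijection from $\mathbb R^d$ onto $\mathcal P$. With $\tilde U_t=\Omega^{-1}(U_t+\Lambda\varphi_t)$, the system reads
$$\varphi_{t+1}=F_0\varphi_t+G\Omega\tilde U_t+HN_t .\tag{9}$$

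*Step 1: correlations in one window.* Fix a window $\mathcal T$ with energy $E$. All sums over $s$ in this step are restricted to $\mathcal T$. Put $X_0=0$ and
$$X_l=\sum_{s+l\le n}\varphi_{s+l}R_s^\top\quad(l\ge1),\qquad K_l=\sum_{s+l<n}\tilde U_{s+l}R_s^\top\quad(l\ge0).$$
By (9), $X_{l+1}=F_0X_l+G\Omega K_l+D_l$, where
$$D_0=\sum_s(F_0\varphi_s+HN_s)R_s^\top,$$
$$D_l=H\sum_{s+l<n}N_{s+l}R_s^\top-F_0\varphi_nR_{n-l}^\top\,\mathbb 1\{n-l\in\mathcal T\}\qquad(l\ge1).$$

Let $X(z)=\sum_lX_l(z/2)^l$, and define $K(z)$ and $D(z)$ in the same way. With $\tilde f_v(z)=f_v(z/2)\in\mathcal P$, we get
$$v^\top X(z)=\tfrac z2\big[\tilde f_v(z)K(z)+v^\top(I-zF_0/2)^{-1}D(z)\big].$$
The block of $V_nv$ belonging to $\mathcal T$ has norm $E^{-1/2}\|v^\top X\|$. Therefore
$$\|V_nv\|\ge E^{-1/2}\big(\tfrac12\|\tilde f_vK\|-C\|v\|\,\|D\|\big).\tag{10}$$

By A1, the sums in each $D_l$ have orthogonal terms. The boundary term has second moment at most $CM^2E$. Moreover,
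$$\Omega K_0-EI=\sum_s(W_s+\Lambda\varphi_s)R_s^\top+\sum_sa_s^2(\xi_s\xi_s^\top-I)$$
is a sum of martingale differences. Using A3, $\mathbb E\|W_s\|^2\le M^2$ and $a_s\le M$, we obtain
$$\mathbb E\|D\|^2+\mathbb E\|\Omega K_0-EI\|^2\le CM^2E .\tag{11}$$

If all amplitudes in $\mathcal T$ are at least $M/g$, Minkowski's inequality gives
$$(\mathbb E\|K\|^2)^{1/2}\le CM\sum_sa_s\le CgE .\tag{12}$$

*Step 2: instrument strength.* Run (1) with $J=J_n$, and define $w_k$ from these $g_k$. Then $e_kw_k^2=J_n$. For each $k$, take a window supplied by adequacy. Its energy is at least $e_k/2\ge J_n/2$, and (12) holds with $g=g_k$.

By Markov's inequality, with probability at least $1-\delta/3$ all these windows, at most $\nu$ in number, satisfy
$$\|D\|+\|\Omega K_0-EI\|\le CM\sqrt{E/\delta},\qquad \|K\|\le Cg_kE/\sqrt\delta .$$
If the constant in $B$ is large enough, $J_n\ge BM^2$ makes the first bound at most $E/2$. Then $\|K_0^{-1}\|\le C/E$.

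For window $k$, put $K^{(k)}(z)=K(z)K_0^{-1}$. It satisfies
$$K^{(k)}(0)=I,\qquad\|K^{(k)}\|\le Cg_k/\sqrt\delta,\qquad\|\tilde f_vK\|\ge cE\,\|\tilde f_vK^{(k)}\| .$$
Apply Lemma 1 with the gains $Cg_k/\sqrt\delta$. For every $v$, some $k$ has
$$\|\tilde f_vK^{(k)}\|\ge c\,\delta^{(\kappa-1)/2}w_k\|v\| .$$
Using (10) for that window, and then $J_n\ge BM^2$, we find that for all $v$ simultaneously
$$\|V_nv\|\ge\Big(c\,\delta^{(\kappa-1)/2}\sqrt{J_n}-\frac{CM}{\sqrt\delta}\Big)\|v\|\ge c'\,\delta^{(\kappa-1)/2}\sqrt{J_n}\,\|v\| .\tag{13}$$

*Step 3: the perturbed sums.* Every sequence $\{R_{i,t}\}_t$ is independent of the noise. For $i\ge1$ it is independent of all the data. Summing second moments over windows and lags gives
$$\mathbb E\|S_i(\theta^*)\|^2\le n_uL\sigma^2/3\quad(i\ge0),\qquad \mathbb E\|Q_i\|^2\le n_uLM^2/3\quad(i\ge1).\tag{14}$$

Put $y^2=2n_uL/((1-p)\delta)$. Call $i\ge1$ *good* if $\|S_i(\theta^*)\|\le\sigma y$ and $\|Q_i\|\le My$. Each index fails to be good with probability at most $(1-p)\delta/3$. Since $q=(1-p)m$, Markov's inequality shows that fewer than $q$ indices fail, with probability at least $1-\delta/3$. Also, $\|S_0(\theta^*)\|\le\sigma y$ with probability at least $1-\delta/3$.

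Work on the intersection of these two events with the event of Step 2. For good $i$, (13) and $J_n\ge BM^2$ give $\tau_i\le1/2$.

The matrix $V_n(\hat\theta_n-\theta^*)$ is an orthogonal projection of $S_0(\theta^*)$, so its norm is at most $\sigma y$. For good $i$, it follows that $\|S_i(\hat\theta_n)\|\le\frac32\sigma y$ and $r_i\le3\sigma y$. Hence $r\le3\sigma y$.

Every point of the ellipsoid thus satisfies $\|V_n(\theta-\theta^*)\|\le4\sigma y$. Applying (13) to each column of $\theta-\theta^*$ completes the proof. $\square$

## Appendix D. Proof of Theorem 3: Optimality

We use the two-point method [17].

*Step 1: the controller.* Run (1) with the infeasible value $J=2J_n$. It stops at an index $k_*$ with $e_{k_*}>E_n$. Define
$$\tilde g_\nu=1,\qquad \tilde g_l=g_l/C_0\quad(k_*<l<\nu),\qquad \tilde g_l=\tilde g_{k_*+1}\quad(l\le k_*).$$
These gains are nonincreasing and at least 1. Lemma 2, applied to them, gives $f$, matrices $K^{(k)}$ and levels $\tilde w_k$. Write $f=f_v$, so that $c\le\|v\|\le C$.

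For each time $s$, let $k(s)$ be the least $k\in[k_*,\nu-1]$ with $\tilde g_{k+1}a_s\le M/C_0$. The value $\nu-1$ always qualifies. Denote the coefficients of $K^{(k)}$ by $K^{(k)}_l$. Start from $\varphi_1=0$ and apply
$$U_t=-\Lambda\varphi_t+\Omega\tilde U_t,\qquad \tilde U_t=\sum_{s\le t}K^{(k(s))}_{t-s}\,\Omega^{-1}R_s .$$
Since $K^{(k)}(0)=I$, this has the form $U_t=W_t+R_t$ required by A1. At most $\nu$ terms of the sum are nonzero, so $\|\tilde U_t\|\le CM/C_0$, with $C$ independent of $C_0$.

*Step 2: the two experiments.* Under $\theta^*$, equation (9) gives
$$v^\top\varphi_t=\chi_t+\sum_{l\ge0}v^\top F_0^lHN_{t-1-l},\tag{15}$$
where terms with nonpositive time index are zero. Here $\chi_t$ is the coefficient of $z^t$ in
$$\sum_sz^{s+1}f(z)K^{(k(s))}(z)\,\Omega^{-1}R_s .$$

For $h>0$, put $\theta'=\theta^*+hv\mathbf e_1^\top$, and define the filter
$$(\mathcal AZ)_t=Z_t-h\mathbf e_1\sum_{l\ge0}v^\top F_0^lHZ_{t-1-l}.$$
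There is a constant $h_0>0$ such that, for $h\le h_0$, the parameter $\theta'$ satisfies A2 and the norms of the coefficients of $\mathcal A-I$ sum to at most $1/2$.

Let the $Z_t$ be i.i.d. $\mathcal N(0,\sigma^2I/(4n_y))$, independent of the dither. The first experiment has parameter $\theta^*$ and noise $Z$. The second has parameter $\theta'$ and noise $\mathcal AZ$. Both noises obey the bound in A3. If $n_a=0$, then $\mathcal A=I$.

The closed-loop matrices are $F_0$ and $F_0+hH\mathbf e_1v^\top$. Since $F_0$ is nilpotent, in both experiments $\Phi=\max_{t\le n}(\mathbb E\|\varphi_t\|^2)^{1/2}$ satisfies
$$\Phi\le C(h\Phi+M/C_0+\sigma).$$
After decreasing $h_0$ if necessary, $\Phi\le CM/C_0$, and a bound of the same form holds for $U_t$. These constants do not depend on $C_0$. We now fix $C_0$ so large that A3 holds.

*Step 3: the visible energy.* If $k(s)=k>k_*$, minimality of $k(s)$ gives $a_s>M/g_k=a(e_k)$. By the definition of $a(e_k)$, such samples have total energy less than $e_k$. The samples with $k(s)=k_*$ have energy at most $E_n<e_{k_*}$.

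Also, $e_k\tilde w_k^2\le2C_0^{2(\kappa-1)}J_n$ for $k\ge k_*$. Since the $R_s$ are independent and centred,
$$\mathbb E\sum_{t\le n}\chi_t^2\le C\sum_{s<n}a_s^2\,\tilde w_{k(s)}^2\le C\sum_{k=k_*}^{\nu-1}e_k\tilde w_k^2\le CJ_n .\tag{16}$$

*Step 4: indistinguishability.* In both experiments, the data are the same function of the dither and the residual sequence $\varepsilon(\theta')$. By (15), that sequence is $\mathcal AZ-h\chi\mathbf e_1$ in the first experiment. It is $\mathcal AZ$ in the second.

Given the dither, these are Gaussian vectors with the same covariance. The spectral norm of $\mathcal A^{-1}$ is at most 2. By (16), the Kullback–Leibler divergence between the data laws is therefore at most $Ch^2J_n/\sigma^2$.

Take $h=\min\{h_0,\ c\,\delta\sigma/\sqrt{J_n}\}$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $\delta$.

In the first experiment, a region valid in both contains $\theta^*$ with probability at least $p$, and $\theta'$ with probability at least $p-\delta$. With probability at least $2p-1-\delta$ it contains both, and its diameter is then at least $h\|v\|$. $\square$

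## Appendix E. Proof of Theorem 4: Strong consistency

Coverage follows from Theorem 1 and $\sum_{j\ge1}q/(mj(j+1))=1-p$.

Write $\bar E_j=E_{n_j}\ge2^j$. At time $n_j$ we have $L=O(\log\bar E_j)$, and the last dyadic window has energy $E\ge\bar E_j/2$. For that window, consider
$$E^{-1/2}\|D\|\qquad\text{and}\qquad E^{-1/2}\|\Omega K_0-EI\|,$$
together with all the $\|S_i(\theta^*)\|$ and $\|Q_i\|$.

By (11) and (14), the probability that any of these exceeds $\bar E_j^{1/4}$ is $O(j^2\bar E_j^{-1/2}\log\bar E_j)$, which is summable. Almost surely, none does for all $j$ beyond some $j_0$. Fix such an outcome.

If $\theta=\theta^*+\Delta$ belongs to the $j$th region and $j\ge j_0$, then $\|S_0(\theta)\|\le\max_{i\ge1}\|S_i(\theta)\|$. Hence
$$\|V_{n_j}\Delta\|\le\bar E_j^{1/4}(2+\|\Delta\|).\tag{17}$$

For $v\ne0$, let $uz^l$ be the lowest nonzero term of $\tilde f_v$. The coefficient of $z^l$ in $\tilde f_vK$ is $uK_0$. (This triangular structure is also noted in [5].) Since $K_0/E\to\Omega^{-1}$, inequality (10) gives
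$$\liminf_j\ \bar E_j^{-1/2}\|V_{n_j}v\|>0\qquad\text{for every }v\ne0 .$$

Fix $\epsilon>0$. By the last display, the compact sets
$$\{\Delta:\ \|\Delta\|=1,\ \|V_{n_j}\Delta\|\le(1+2/\epsilon)\bar E_j^{1/4}\},\qquad j\ge j_0,$$
have empty intersection. So finitely many of them already have empty intersection. By (17), no $\theta$ with $\|\theta-\theta^*\|\ge\epsilon$ belongs to all the corresponding regions. This proves the first part.

For the converse, use the experiments of Appendix D on an infinite horizon, with any unit vector $v$ and with $K^{(k)}=I$ for all $k$. The divergence is at most $Ch^2\sigma^{-2}\sum_ta_t^2$, uniformly in $n$. For a small fixed $h$, the total variation distance stays below $1/2$, so no estimator is consistent in both experiments. $\square$
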